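\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp lower bounds for hypotheses testing and posterior concentration in semi-Markov processes with noisy jump times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far robust tests and posterior concentration rates for semi-Markov processes extend to jump times recorded with independent Gaussian errors of known, fixed variance. The state space is finite, the states are observed in their correct order, and the embedded chain is uniformly irreducible. The square roots of the kernel densities lie in a sufficiently large, exponentially weighted H\"older ball of order $\beta$. For $n$ jumps, we prove a worst-case lower bound of order $(\log n)^{-5\beta/6}$ in Hellinger distance for tests, estimators and posterior distributions, and we show that it is attained. For a Markov null hypothesis in the interior of the ball, the exact separation rate is $(\log n)^{-\beta}(\log\log n)^{\beta/4}$. Tests that never use two consecutive sojourn times, as in the known robust construction, achieve only $(\log n)^{-3\beta/4}$ for this hypothesis.
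\end{abstract}

\section{Introduction}

A semi-Markov process moves between states according to a Markov chain, and stays in each state for a random time whose law need not be exponential. Such processes serve as models in reliability, survival analysis and seismology. A recurring question in these fields is whether a Markov model would be enough.

Barbu, Gayraud, Limnios and Votsi \cite{BGLV} developed a nonparametric theory for these processes. Extending the work of Birg\'e \cite{B83} and of Ghosal and van der Vaart \cite{GV07} on Markov chains, they tested a semi-Markov kernel against a Hellinger ball at distance $\epsilon$, with errors $e^{-Kn\epsilon^2}$ after $n$ jumps. From these tests they derived posterior concentration rates, which are polynomial in $n$ for smooth kernels and suitable priors. Their statistic keeps a single transition from each block of the trajectory. With exact data this costs only a constant factor.

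Their robustness concerns perturbations of the kernel, while the jump times are taken to be exact. In paleoseismology, however, the order of the events is read from the sediments and each date carries its own error. Ogata \cite{O99} treats such data with parametric renewal models. We ask how far the results of \cite{BGLV} can be pushed in this direction.

The closest nonparametric results concern deconvolution. For a density of smoothness $\beta$ on the line and independent Gaussian errors, the optimal rate is $(\log n)^{-\beta/2}$ (Carroll and Hall \cite{CH88}, Fan \cite{F91}). Compact support allows faster logarithmic rates (Meister \cite{M07}; see also Wu and Yang \cite{WY20}). Lacour \cite{L08} studied Markov chains with errors added to the states. Our problem differs from these in two ways. Sojourn times are bounded on one side only, and the error on a jump time enters two consecutive sojourn times with opposite signs.

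We show that both features change the rate. For the class of Section \ref{sec:frame} (finite state space, uniformly irreducible embedded chain, root densities in a large weighted H\"older ball), we obtain matching upper and lower bounds of the following orders in Hellinger distance.
\begin{center}
\begin{tabular}{ll}
\hline
Problem & Rate\\
\hline
Testing a Markov kernel & $(\log n)^{-\beta}(\log\log n)^{\beta/4}$\\
Testing a kernel with inverse Gaussian sojourns & $(\log n)^{-9\beta/10}$\\
Worst-case testing, estimation, posterior & $(\log n)^{-5\beta/6}$\\
Testing a Markov kernel from isolated sojourns & $(\log n)^{-3\beta/4}$\\
\hline
\end{tabular}
\end{center}
Thus no method can preserve the polynomial rates of \cite{BGLV}, however small the fixed error variance is. Moreover, keeping one transition per block now loses a power of $\log n$. To our knowledge these rates are new.

The upper bounds combine two arguments. First, the joint characteristic function of consecutive sojourns is damped only by the \emph{differences} between their frequencies. A high frequency $V$ can therefore be reached in many small steps. This recursion resembles the phase recovery method of Knox and Thompson \cite{KT74}. Second, positivity converts knowledge of a sojourn law up to frequency $V$ into knowledge of the law of its square root up to frequency $\sqrt{V\log n}$. The passage to the square root is classical in the Stieltjes moment problem \cite{H17}. Our lower bounds show that nothing more can be gained. The random offsets in our tests come from \cite{B83,BGLV}, and the step from tests to posteriors follows \cite{GGV00}.

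The paper is organized as follows. Section \ref{sec:frame} gives the model and the objectives. Section \ref{sec:tests} contains the tests, the lower bounds and their particular cases. Section \ref{sec:post} treats posterior concentration and estimation. All proofs are in Section \ref{sec:proofs}.

\section{The semi-Markov framework and objectives}\label{sec:frame}

\subsection{Semi-Markov processes with noisy jump times}

Let $(J_i,S_i)_{i\ge0}$ be a Markov renewal process on a finite set $E$, with $S_0=0$, a fixed law for $J_0$, and sojourn times $X_i=S_i-S_{i-1}$. For a transition $e=(x,y)\in E^2$, its kernel density $q_e$ is defined by
\[
\PP(J_{i+1}=y,\ X_{i+1}\in dt\mid J_i=x)=q_e(t)\,dt,\qquad t\ge0 .
\]
The embedded chain has transition matrix $P(e)=\int q_e$. We write $\hat f(u)=\int e^{\ii ut}f(t)\,dt$. As in the finite state case of \cite{BGLV}, kernels are compared through
\[
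d^2(q,q')=\frac12\sum_{e}\int_0^\infty\Bigl(\sqrt{q_e}-\sqrt{q'_e}\Bigr)^2dt .
\]

The exact trajectory $\mathcal H_n=(J_i,S_i)_{i\le n}$ is not available. We observe
\[
\G_n=(J_0,\dots,J_n,Y_0,\dots,Y_n),\qquad Y_i=S_i+\sigma\xi_i ,
\]
where $\sigma>0$ is known and the $\xi_i$ are standard normal, independent of each other and of the process. The apparent sojourn times are
\[
Z_i=Y_i-Y_{i-1}=X_i+\sigma(\xi_i-\xi_{i-1}).
\]
The law of $\G_n$ is $\PP_q^{(n)}$, and $\E_q$ denotes expectation under $q$. An index $0$ refers to the kernel $q_0$.

For $\beta>0$ let $b=\lceil\beta\rceil-1$. The norm of $C^\beta(I)$ is the sum of the supremum norms on $I$ of the derivatives of order at most $b$ and of the $(\beta-b)$-H\"older constant of the $b$th derivative. Fix $\beta,\lambda,L>0$, an integer $k\ge1$ and $0<a\le1/|E|$. The model $\Q$ consists of the kernels that satisfy the following assumptions.
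\begin{itemize}
\item[\textbf{A1}] $k^{-1}\sum_{j=1}^kP^j(x,y)\ge a$ for all $x,y\in E$.
\item[\textbf{A2}] For every $e$, the function $t\mapsto e^{\lambda t}\sqrt{q_e(t)}$ has norm at most $L$ in $C^\beta[0,\infty)$.
\end{itemize}
Assumption \textbf{A1} is Hypothesis H1 of \cite{BGLV} with multiples of the counting measure. It allows periodic chains.

\subsection{Objectives}

Consider the problem
\[
H_0:\ q=q_0\qquad\text{against}\qquad H_1:\ q\in\Q,\quad d(q,q_0)\ge\epsilon .
\]
We call $\epsilon_n$ the \emph{separation rate at $q_0$} if there are constants $0<c<C$ with the following property. The smallest possible sum of the type I error and the maximal type II error tends to $0$ for $\epsilon=C\epsilon_n$, and to $1$ for $\epsilon=c\epsilon_n$. Tests may be randomized. We seek this rate, and the best rate at which a posterior distribution can concentrate throughout $\Q$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $|E|,k,a,\beta,\lambda,L,\sigma$ and on the constants in the hypotheses of the statement at hand.

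\section{Hypotheses testing with noisy jump times}\label{sec:tests}

\subsection{Robust tests and lower bounds}

Given $q_0\in\Q$, call a transition $e$ \emph{heavy} if $P_0(e)\ge a$, and put
\[
\Omega(u)=\sum_{e\ \mathrm{heavy}}\log\frac1{|\hat q_{0,e}(u)|}\in[0,\infty].
\]
The next two propositions describe the two sides of one threshold. If the Fourier transform of $q_0$ has size about $e^{-D}$ at frequency $V$, the threshold is $V\sqrt D\asymp\log n$.

\begin{Proposition}\label{prop:up}
Let $0<\gamma<1$. There are $c_0,M,n_0>0$ such that the following holds for all $n\ge n_0$ and $q_0\in\Q$. If $V$ and $D$ satisfy
\begin{equation}\label{eq:VD}
1\le\sqrt D\le V,\qquad \frac1V\int_0^V\Omega(u)\,du\le D,\qquad V\sqrt D\le c_0\log n,
\end{equation}
then, with $\epsilon_n=(V\log n)^{-\beta/2}$, there is a test $\psi(\G_n)$ such that
\begin{equation}\label{eq:errors}
\sup_{q\in\Q:\,d(q,q_0)\le n^{-\gamma}}\E_q\psi\le e^{-n^{1-\gamma}},
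\qquad
\sup_{q\in\Q:\,d(q,q_0)\ge M\epsilon_n}\E_q(1-\psi)\le e^{-n^{1-\gamma}} .
\end{equation}
\end{Proposition}

For a lower bound, there must be room to perturb $q_0\in\Q$ within the model.
\begin{itemize}
\item[\textbf{B1}] The kernel $q_0$ satisfies \textbf{A2} with some $L_0<L$. There are $t_0,\lambda_0>0$ such that $q_{0,e}(t)\ge e^{-\lambda_0t}$ whenever $t\ge t_0$ and $P_0(e)>0$.
\end{itemize}

\begin{Proposition}\label{prop:low}
Let $q_0\in\Q$, possibly depending on $n$, satisfy \textbf{B1} with constants independent of $n$. Let the integers $N=N_n$ and the numbers $D=D_n\to\infty$ satisfy $N,D\le\log n$ and
\begin{equation}\label{eq:ND}
\sigma N\sqrt D\ge14\log n,\qquad
|\hat q_{0,e}(u)|\le P_0(e)e^{-D}\quad(e\in E^2,\ |u|\ge N/2).
\end{equation}
Then, for large $n$, there is $q_1\in\Q$ with the same embedded chain as $q_0$ such that
\[
d(q_0,q_1)\ge c\,(N\log n)^{-\beta/2}
\qquad\text{and}\qquad
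\bigl\|\PP^{(n)}_{q_0}-\PP^{(n)}_{q_1}\bigr\|_{\rm TV}\le\frac1n .
\]
\end{Proposition}

Because sojourn times are positive, one can always take $D$ of order $V$ in \eqref{eq:VD}. This leads to the exponent $5/6$.

\begin{Theorem}\label{thm:worst}
Let $\epsilon_n=(\log n)^{-5\beta/6}$.
\begin{itemize}
\item[(i)] For each $\gamma\in(0,1)$ there are $M$ and $n_0$ such that, for all $n\ge n_0$ and $q_0\in\Q$, some test satisfies \eqref{eq:errors}.
\item[(ii)] There is $L_*=L_*(\beta,\lambda)$ such that, if $L>L_*$ and $n$ is large, then $\Q$ contains kernels $q_0,q_1$, depending on $n$, with $d(q_0,q_1)\ge c\epsilon_n$ and $\|\PP^{(n)}_{q_0}-\PP^{(n)}_{q_1}\|_{\rm TV}\le1/n$.
\end{itemize}
\end{Theorem}

\subsection{Particular cases}

For a fixed kernel with regular Fourier decay, the two propositions give the exact rate.
\begin{itemize}
\item[\textbf{B2}] For every $e$ with $P_0(e)>0$, we have $\log(1/|\hat q_{0,e}(u)|)\asymp\omega(u)$ as $u\to\infty$. Here $\omega$ does not depend on $e$, and either $\omega(u)=\log u$ or $\omega(u)=u^\alpha$ with $0<\alpha<1$.
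\end{itemize}

\begin{Theorem}\label{thm:local}
If $q_0\in\Q$ satisfies \textbf{B1} and \textbf{B2}, the separation rate at $q_0$ is
\begin{equation}\label{eq:local}
\epsilon_n=
\begin{cases}
(\log n)^{-\beta}(\log\log n)^{\beta/4}&\text{if }\omega(u)=\log u,\\[1mm]
(\log n)^{-\beta\left(\frac12+\frac1{2+\alpha}\right)}&\text{if }\omega(u)=u^\alpha .
\end{cases}
\end{equation}
Under \textbf{B2} alone, for each $\gamma\in(0,1)$, there are tests satisfying \eqref{eq:errors} with this $\epsilon_n$, for some $M$ and all large $n$.
\end{Theorem}

Inverse Gaussian sojourn laws satisfy \textbf{B1} when $\lambda$ is small and $L$ is large. They satisfy \textbf{B2} with $\alpha=1/2$, which gives the rate $(\log n)^{-9\beta/10}$.

\subsection{The Markov case}

A Markov jump process with generator $(a_{xy})$ has $q_{0,(x,y)}(t)=a_{xy}e^{-a_xt}$ for $y\ne x$, where $a_x=-a_{xx}$. Suppose that \textbf{A1} holds, that $2\lambda\le\min_xa_x$, and that $L$ is large. Then \textbf{B1} holds. Since $|\hat q_{0,(x,y)}(u)|=a_{xy}(a_x^2+u^2)^{-1/2}$, the first line of \eqref{eq:local} is the rate for testing this process against semi-Markov alternatives.

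We say that a test \emph{uses isolated sojourns} if it depends on the data only through the states and $(Z_i)_{i\in I}$, where $I$ is drawn independently of the data and contains no two consecutive integers. The sampling scheme in the proof of \cite[Proposition 2]{BGLV} is of this kind. No choice of statistic makes that scheme optimal here.

\begin{Proposition}\label{prop:iso}
If $q_0\in\Q$ satisfies \textbf{B1}, the separation rate at $q_0$ among tests that use isolated sojourns is $(\log n)^{-3\beta/4}$.
\end{Proposition}

\section{Posterior concentration rates}\label{sec:post}

Let $\Pi_n$ be a prior on $\Q$, and let $\Pi_n(\cdot\mid\G_n)$ be the posterior based on the likelihood of the noisy data. Write $K_n(q_0,q)$ for the Kullback--Leibler divergence between the laws of the \emph{exact} trajectory $\mathcal H_n$.
\begin{itemize}
\item[\textbf{B3}] For some $\delta\in(0,1)$ and all large $n$,
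$\Pi_n\{q:K_n(q_0,q)\le n^{1-\delta}\}\ge e^{-n^{1-\delta}}$.
\end{itemize}

\begin{Theorem}\label{thm:post}
Let $\epsilon_n=(\log n)^{-5\beta/6}$.
\begin{itemize}
\item[(i)] If $q_0\in\Q$ and \textbf{B3} holds, then for $M$ large enough
\[
\E_0\,\Pi_n\bigl(d(q,q_0)\ge M\epsilon_n\mid\G_n\bigr)\longrightarrow0 .
\]
If \textbf{B2} also holds, $\epsilon_n$ can be replaced by the rate \eqref{eq:local}.
\item[(ii)] If $L>L_*$, there is $c>0$ such that every sequence of priors satisfies
\[
\liminf_{n\to\infty}\ \sup_{q_0\in\Q}\E_0\,\Pi_n\bigl(d(q,q_0)\ge c\epsilon_n\mid\G_n\bigr)\ge\frac12 .
\]
\item[(iii)] If $L>L_*$, then $\inf_{\tilde q}\sup_{q\in\Q}\E_q\,d(\tilde q,q)\asymp\epsilon_n$, where the infimum is over all estimators based on $\G_n$.
\end{itemize}
\end{Theorem}

We add some comments on this result and its scope.
\begin{itemize}
\item Assumption \textbf{B3} follows from the prior mass condition H3 of \cite{BGLV} at any polynomial rate. The posterior then reaches the faster rate at a Markov kernel without any special prior mass on the Markov model. A prior that satisfies \textbf{B3} at every $q_0\in\Q$, supported on a slightly larger class, is given in Section \ref{sec:lastproof}.
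\item In the pair that proves Theorem \ref{thm:worst}(ii), the sojourn times are independent of the states. The same two sojourn laws therefore give an indistinguishable pair on any state space, with any embedded chain.
\item The upper bounds use the finiteness of $E$ and the knowledge of the order of the jumps. We do not know whether they hold without these assumptions.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:up}}\label{sec:proofup}

\subsubsection*{Construction of the test}

A \emph{word} $\w$ consists of a path $x_0,\dots,x_p$ in $E$ and real frequencies $u_1,\dots,u_p$. Put $e_j=(x_{j-1},x_j)$ and $u_0=u_{p+1}=0$, and define
\[
\Psi_s(\w)=\mathbf 1\{J_{s+1}=x_1,\dots,J_{s+p}=x_p\}\exp\Bigl(\ii\sum_{j=1}^pu_jZ_{s+j}\Bigr).
\]
The coefficient of $\xi_{s+j}$ in the last sum is $\sigma(u_j-u_{j+1})$. Hence
\begin{equation}\label{eq:moment}
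m_q(\w):=\E_q[\Psi_s(\w)\mid J_s=x_0]
=\exp\Bigl(-\frac{\sigma^2}2\sum_{j=0}^p(u_{j+1}-u_j)^2\Bigr)\prod_{j=1}^p\hat q_{e_j}(u_j).
\end{equation}

Set $c_0=\gamma/(6(4\sigma^2+11))$, $r=\lceil V/\sqrt D\rceil$, $h=V/r$ and $I_j=[(j-1)h,jh]$ for $1\le j\le r$. Choose $v_j\in I_j$ at which $\Omega$ does not exceed its average on $I_j$. By \eqref{eq:VD},
\begin{equation}\label{eq:cost}
\sum_{j=1}^r\Omega(v_j)\le rD\le2V\sqrt D,\qquad rh^2\le V\sqrt D,\qquad r\le2V\sqrt D .
\end{equation}

Every state is left by a heavy transition, since $a\le1/|E|$. Every state is also entered by one, by \textbf{A1} and the inequality $P_0^j(x,y)\le\max_zP_0(z,y)$. So for each $e\in E^2$ and $j\le r$ we can fix a path made of $j-1$ heavy transitions, then $e$, then $j-1$ heavy transitions. Let $\w(e,j,u)$ be this path with frequencies
\[
v_1,\dots,v_{j-1},\ u,\ v_{j-1},\dots,v_1 .
\]
Let $\mathcal W$ be the set of these words with $u\in\{v_j\}\cup(I_j\cap n^{-1}\mathbb Z)$. For large $n$ we have $|\mathcal W|\le n^2$.

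Put $\kappa=k+2r=O(\log n)$ and $B=\lfloor n/\kappa\rfloor$. For $0\le l<B$, draw $\tau_l$ uniformly from $\{l\kappa+1,\dots,l\kappa+k\}$, independently of everything else. With $\eta=n^{-\gamma/3}$, define
\[
T(\w)=\frac1B\sum_{l=0}^{B-1}\mathbf 1\{J_{\tau_l}=x_0\}\bigl(\Psi_{\tau_l}(\w)-m_0(\w)\bigr),
\qquad
\psi=\mathbf 1\Bigl\{\max_{\w\in\mathcal W}|T(\w)|>\eta\Bigr\}.
\]
The $l$th summand has modulus at most $2$ and involves only variables $J_i,X_i,\xi_i$ with $l\kappa<i\le(l+1)\kappa$. Condition on these variables for $i\le l\kappa$ and on the earlier offsets. Under $q\in\Q$, the conditional mean of the summand is $\alpha_l(m_q(\w)-m_0(\w))$, where
\[
\alpha_l=\frac1k\sum_{j=1}^kP^j(J_{l\kappa},x_0)\in[a,1].
\]
Let $\bar\alpha$ be the average of the $\alpha_l$. Apply Azuma's inequality to the real and imaginary parts. For large $n$, outside an event of probability at most $4n^2e^{-B\eta^2/256}\le e^{-n^{1-\gamma}}$, we have
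\begin{equation}\label{eq:azuma}
\bigl|T(\w)-\bar\alpha\,(m_q(\w)-m_0(\w))\bigr|<\eta/2\qquad\text{for all }\w\in\mathcal W .
\end{equation}

\subsubsection*{Type I error probability}

If $d(q,q_0)\le n^{-\gamma}$, then $\|q_e-q_{0,e}\|_1\le3n^{-\gamma}$ for every $e$. By \eqref{eq:moment}, $|m_q(\w)-m_0(\w)|\le6rn^{-\gamma}\le\eta/2$ for large $n$. Thus \eqref{eq:azuma} implies $\psi=0$.

\subsubsection*{Type II error probability}

If $|m_q(\w)-m_0(\w)|>2\eta/a$ for some $\w\in\mathcal W$, then \eqref{eq:azuma} implies $\psi=1$. It is therefore enough to show that
\begin{equation}\label{eq:close}
\max_{\w\in\mathcal W}|m_q(\w)-m_0(\w)|\le2\eta/a
\end{equation}
forces $d(q,q_0)\le C\epsilon_n$. We need two lemmas, whose proofs are postponed to Sections \ref{sec:l1} and \ref{sec:l2}.

\begin{Lemma}\label{lem:sqrt}
Let $1\le V\le\Lambda$. Let $\Delta$ vanish on $(-\infty,0)$, with $\|\Delta\|_1\le2$ and $|\hat\Delta|\le e^{-\Lambda}$ on $[-V,V]$. Then, for real $|w|\le\sqrt{V\Lambda}/10$,
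\[
\Bigl|\int_0^\infty\cos(w\sqrt t)\,\Delta(t)\,dt\Bigr|\le Ce^{-\Lambda/4}+\int_\Lambda^\infty|\Delta(t)|\,dt .
\]
\end{Lemma}

\begin{Lemma}\label{lem:hell}
Let $q,q_0\in\Q$, $e\in E^2$, $W\ge1$ and $\zeta>0$. If
$|\int_0^\infty\cos(w\sqrt t)(q_e-q_{0,e})\,dt|\le\zeta$ for all $|w|\le W$, then
\[
\int_0^\infty\bigl(\sqrt{q_e}-\sqrt{q_{0,e}}\bigr)^2dt\le C\bigl(W^{-2\beta}+W\sqrt\zeta\bigr).
\]
\end{Lemma}

\noindent\textbf{Step 1: the frequencies up to $V$.}
Assume \eqref{eq:close} and put $\eta_1=(2\eta/a)\exp(4\sigma^2rh^2+3rD)$. By \eqref{eq:cost} and the choice of $c_0$,
\begin{equation}\label{eq:eta1}
9^r\eta_1\le\frac{2\eta}a\,e^{(4\sigma^2+11)V\sqrt D}\le\frac2a\,n^{-\gamma/6},
\end{equation}
which is at most $1/2$ for large $n$.

In the word $\w(e,j,u)$, consecutive frequencies differ by at most $2h$. The Gaussian factor in \eqref{eq:moment} is thus at least $e^{-4\sigma^2rh^2}$. Let $A_q$ be the product of the $2(j-1)$ Fourier transforms other than the middle one. Then $|A_0|\ge e^{-2rD}$. With $\rho=A_q/A_0$, inequality \eqref{eq:close} gives
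\begin{equation}\label{eq:rho}
|\rho\,\hat q_e(u)-\hat q_{0,e}(u)|\le\eta_1e^{-rD}.
\end{equation}
Define $s_0=0$ and
\[
s_j=\sum_{i=1}^j\ \max_{e\ \mathrm{heavy}}\Bigl|\frac{\hat q_e(v_i)}{\hat q_{0,e}(v_i)}-1\Bigr| .
\]
We claim that $s_j\le(9^j-1)\eta_1/4$. Suppose that this holds for $j-1$. Then $s_{j-1}\le1/8$, and so $|\rho-1|\le e^{2s_{j-1}}-1\le4s_{j-1}\le1/2$. Take $e$ heavy and $u=v_j$ in \eqref{eq:rho}, and divide by $|\hat q_{0,e}(v_j)|\ge e^{-rD}$. The ratio $z=\hat q_e(v_j)/\hat q_{0,e}(v_j)$ satisfies $|\rho z-1|\le\eta_1$, whence $|z-1|\le2(\eta_1+4s_{j-1})$. Therefore $s_j\le9s_{j-1}+2\eta_1$, which proves the claim.

Now return to \eqref{eq:rho} for an arbitrary word of $\mathcal W$. As $|\hat q_e|\le1$, we get
\[
|\hat q_e(u)-\hat q_{0,e}(u)|\le4s_r+\eta_1\le9^r\eta_1 .
\]
By \textbf{A2} the transforms are uniformly Lipschitz. Using \eqref{eq:eta1} and complex conjugation, we obtain for large $n$
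\begin{equation}\label{eq:lowfreq}
|\hat q_e(u)-\hat q_{0,e}(u)|\le n^{-\gamma/7}\qquad(e\in E^2,\ |u|\le V).
\end{equation}

\noindent\textbf{Step 2: the Hellinger distance.}
Let $\Lambda=(\gamma/7)\log n\ge V$ and $W=\sqrt{V\Lambda}/10$. By \eqref{eq:lowfreq}, Lemma \ref{lem:sqrt} and \textbf{A2}, the hypothesis of Lemma \ref{lem:hell} holds with $\zeta=Cn^{-c}$. For large $n$ we have $1\le W\le\log n$, and hence $W\sqrt\zeta\le W^{-2\beta}$. Summing over $e$ gives $d(q,q_0)\le CW^{-\beta}\le C\epsilon_n$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:sqrt}}\label{sec:l1}

Put $T=\Lambda/V\in[1,\Lambda]$ and $s=T/\sqrt\Lambda$. Let $\varphi_s$ be the $N(0,s^2)$ density, and define the entire functions
\[
H(z)=\int_{-T}^{\Lambda+T}\varphi_s(z-x)\,dx,\qquad g(z)=H(z)\cos(w\sqrt z).
\]
We have $0\le H\le1$ on $\R$ and $1-H\le2e^{-\Lambda/2}$ on $[0,\Lambda]$. It therefore suffices to prove that $|\int g\Delta|\le Ce^{-\Lambda/4}$.

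Let $z=t+\ii y$ with $|y|\le T$, and write $t_-=\max(-t,0)$. Then $|H(z)|\le e^{y^2/2s^2}H(t)$ and $|\mathrm{Im}\sqrt z|^2=(|z|-t)/2\le t_-+T$. Consequently
\[
\log|\cos(w\sqrt z)|\le\frac1{10}\sqrt{\Lambda(\Lambda+Vt_-)}\le\frac\Lambda{10}+\frac{Vt_-}{20}.
\]
Since $VT=V^2s^2=\Lambda$, we also have
\[
\int H(t)e^{Vt_-/20}\,dt\le3\Lambda\,e^{\Lambda/20}\,\E e^{Vs|\xi_0|/20}\le6\Lambda\,e^{\Lambda/20+\Lambda/800}.
\]
Thus $\int|g(t+\ii y)|\,dt\le6\Lambda e^{\Lambda/6+y^2/2s^2}$. The function $g$ has Gaussian decay in the strip, so its Fourier transform can be computed along any of the lines $y=0$ and $y=\pm T$. This gives
\[
|\hat g(u)|\le6\Lambda e^{\Lambda/6}\min\bigl(1,e^{\Lambda/2-T|u|}\bigr).
\]
By Fourier inversion, splitting the integral at $|u|=V$,
\[
\Bigl|\int g\Delta\Bigr|\le\frac1{2\pi}\int|\hat g(u)||\hat\Delta(-u)|\,du
\le\Lambda e^{\Lambda/6}\Bigl(2Ve^{-\Lambda}+\frac4Te^{-\Lambda/2}\Bigr)\le Ce^{-\Lambda/4}.
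\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:hell}}\label{sec:l2}

We lift the densities to the plane by setting $f(s)=\sqrt{q_e(|s|^2)}$ and $f_0(s)=\sqrt{q_{0,e}(|s|^2)}$ for $s\in\R^2$. In polar coordinates, the Fourier transform of $f^2-f_0^2$ at $w\in\R^2$ equals
\[
\frac12\int_0^{2\pi}\!\!\int_0^\infty\cos\bigl(|w|\cos\theta\,\sqrt t\bigr)(q_e-q_{0,e})(t)\,dt\,d\theta .
\]
Its modulus is at most $\pi\zeta$ for $|w|\le W$.

Fix $s\in\R^2$. For $z\in\R^2$, put $t'=|s|^2$ and $t=|s+z/W|^2$. By \textbf{A2}, the Taylor polynomial of $\sqrt{q_e}$ of degree $b$ at $t'$ has error at most $Ce^{-\lambda\min(t,t')}|t-t'|^\beta$ at $t$. Moreover,
\[
|t-t'|\le\frac2W(1+|z|)^2(1+|s|),\qquad
1+|s|\le(1+|z|)\bigl(1+\sqrt{\min(t,t')}\bigr).
\]
The error is therefore at most $CW^{-\beta}(1+|s|)^{-2}(1+|z|)^{3\beta+2}$. The same holds for $q_0$. Define
\[
F_\pm(z)=(f\pm f_0)(s+z/W),\qquad
\varepsilon=W^{-\beta}(1+|s|)^{-2}+W\sqrt\zeta .
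\]
We have found real polynomials $p_\pm$ in $z$, of degree at most $2b$, such that
\begin{equation}\label{eq:taylor}
|F_\pm(z)-p_\pm(z)|\le C\varepsilon(1+|z|)^{3\beta+2}.
\end{equation}

Fix a norm $\|\cdot\|$ on this space of polynomials. Fix also a nonzero Schwartz function $K\ge0$ on $\R^2$ whose Fourier transform is supported in the unit disc. On that disc, the transform of $F_+F_-$ is bounded by $\pi W^2\zeta\le\pi\varepsilon^2$. The transform of $Kp_-$ is supported in the same disc, so
\[
\Bigl|\int Kp_-F_+F_-\Bigr|\le C\varepsilon^2\|p_-\| .
\]
Replacing $F_-$ by $p_-$ with the help of \eqref{eq:taylor}, we obtain
\begin{equation}\label{eq:above}
\int KF_+p_-^2\le C\varepsilon\bigl(\|p_+\|+\varepsilon\bigr)\|p_-\| .
\end{equation}
On the other hand, $\int K|p_+|p_-^2$ is positive for every pair of nonzero polynomials. By compactness and homogeneity it is at least $c\|p_+\|\|p_-\|^2$. Since $F_+=|F_+|$, \eqref{eq:taylor} yields
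\begin{equation}\label{eq:below}
\int KF_+p_-^2\ge\bigl(c\|p_+\|-C\varepsilon\bigr)\|p_-\|^2 .
\end{equation}

Let $C_1$ be a large constant. If $\|p_+\|\ge C_1\varepsilon$, then \eqref{eq:above} and \eqref{eq:below} give $\|p_-\|\le C\varepsilon$, and so $|F_-(0)|\le C\varepsilon$. Otherwise $|F_-(0)|\le F_+(0)\le C\varepsilon$. As $s$ was arbitrary,
\[
\bigl|\sqrt{q_e(t)}-\sqrt{q_{0,e}(t)}\bigr|\le CW^{-\beta}(1+t)^{-1}+CW\sqrt\zeta\qquad(t\ge0).
\]
The left side is also at most $Le^{-\lambda t}$. Its square is therefore at most
$CW^{-2\beta}(1+t)^{-2}+CW\sqrt\zeta\,e^{-\lambda t}$, and integration finishes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:low}}\label{sec:prooflow}

The perturbation is provided by the next lemma, which is proved in Section \ref{sec:l3}.

\begin{Lemma}\label{lem:pert}
Let $N=N_n\le\log n$ be integers tending to infinity, and put $U=8\sqrt{N\log n}$. There are real functions $\Delta=\Delta_n$ on $\R$, vanishing on $(-\infty,0]$, such that for large $n$
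\[
\int\Delta=0,\qquad\|\Delta\|_1\ge\frac14,\qquad\sup_{|u|\le N}|\hat\Delta(u)|\le n^{-6}.
\]
For any fixed integers $j,m\ge0$ and all large $n$, the function $\Delta$ is $j$ times continuously differentiable and $|\Delta^{(j)}(t)|\le C_{j,m}U^je^{-mt}$.
\end{Lemma}

\noindent\textbf{Step 1: the alternative.}
Translate $\Delta$ to the right by $t_0+1$. This changes only the constants in Lemma \ref{lem:pert}. Put
\[
q_{1,e}=q_{0,e}+\theta P_0(e)\Delta,\qquad\theta=c_1U^{-\beta}.
\]
If $P_0(e)>0$, write $q_{1,e}=q_{0,e}(1+\theta G)$, where $G=P_0(e)\Delta/q_{0,e}$ on $[t_0,\infty)$ and $G=0$ elsewhere. By \textbf{A2} and \textbf{B1}, the norm of $1/q_{0,e}$ in $C^\beta[t,t+2]$ is at most $Ce^{Ct}$ for $t\ge t_0$. Interpolating between the derivative bounds of Lemma \ref{lem:pert}, we see that the norm of $\Delta$ in the same space is at most $C_mU^\beta e^{-mt}$. Taking $m$ large gives $\|G\|_{C^\beta[0,\infty)}\le CU^\beta$.

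Multiplication is continuous in $C^\beta$. For small $c_1$ we thus have $1+\theta G>0$, and the binomial series gives $\|\sqrt{1+\theta G}-1\|_{C^\beta}\le Cc_1$. Since $L_0<L$, the kernel $q_1$ satisfies \textbf{A2} when $c_1$ is small enough. Its embedded chain is that of $q_0$, so $q_1\in\Q$. Finally, $d(q_0,q_1)\ge\theta\|\Delta\|_1/3\ge cU^{-\beta}$.

\medskip
\noindent\textbf{Step 2: reduction to a short window.}
The sequence $(J_i)_{i\ge0}$ has the same law under both kernels, and we condition on it. The sojourn times are then independent. Their densities are some $g_i$ under $q_0$, and $g_i+\theta\Delta$ under $q_1$.

Change these densities one at a time, in the order $i=1,\dots,n$. At step $i$, the law of the data changes by $\theta$ times the image of a signed product measure. In this product, $X_i$ has signed density $\Delta$ and every later $X_j$ has its null density $g_j$.

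Let $r=\lceil3\log n/D\rceil$, so that $r\le4\log n/D=o(\log n)$. Consider the vector
\[
\bigl(X_i+\sigma\xi_i,\ Z_{i+1},\dots,Z_{i+r-1},\ X_{i+r}-\sigma\xi_{i+r-1}\bigr)\in\R^{r+1},
\]
continuing the process beyond time $n$ if necessary. Let $\mu$ be its signed law. The vector depends only on $X_i,\dots,X_{i+r}$ and $\xi_i,\dots,\xi_{i+r-1}$. The data are a function of this vector and of the remaining $X_j$ and $\xi_j$, which form a separate probability factor. Hence step $i$ changes the law of the data by at most $\theta\|\mu\|_1$ in total variation. It is enough to prove that $\|\mu\|_1\le n^{-3+o(1)}$, uniformly in $i$ and in the states.

\medskip
\noindent\textbf{Step 3: an $L^2$ bound.}
With $\mathcal E(u)=\sum_{j=1}^r(u_j-u_{j-1})^2$, we have
\[
\hat\mu(u_0,\dots,u_r)=\hat\Delta(u_0)\,e^{-\sigma^2\mathcal E(u)/2}\prod_{j=1}^r\hat g_{i+j}(u_j).
\]
Suppose that $|u_0|>N$. If all $|u_j|\ge N/2$, then the product has modulus at most $e^{-rD}\le n^{-3}$. Otherwise, the Cauchy--Schwarz inequality gives $\mathcal E(u)\ge N^2/(4r)$, and \eqref{eq:ND} yields $\sigma^2\mathcal E(u)/2\ge6\log n$. In both cases
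\[
|\hat\mu(u)|^2\le n^{-6}|\hat\Delta(u_0)|^2e^{-\sigma^2\mathcal E(u)/2}.
\]
If $|u_0|\le N$, Lemma \ref{lem:pert} gives $|\hat\mu(u)|^2\le n^{-12}e^{-\sigma^2\mathcal E(u)/2}$. We integrate first over $u_r,\dots,u_1$ and then over $u_0$. Since $\|\Delta\|_2\le C$,
\[
\|\hat\mu\|_2^2\le(2\pi/\sigma^2)^{r/2}\bigl(2Nn^{-12}+Cn^{-6}\bigr)=n^{-6+o(1)}.
\]
By Plancherel's theorem, $\mu$ has a density with $L^2$ norm at most $n^{-3+o(1)}$.

\medskip
\noindent\textbf{Step 4: an $L^1$ bound.}
Let $\mathcal B$ be the $\ell^1$ ball of radius $R=4\lambda^{-1}\log n$ in $\R^{r+1}$. Its volume is at most $(2eR/(r+1))^{r+1}$, which is $n^{o(1)}$ because $r=o(\log n)$. The Cauchy--Schwarz inequality gives $|\mu|(\mathcal B)\le n^{-3+o(1)}$.

By \textbf{B1}, the nonzero $P_0(e)$ are bounded below. So \textbf{A2} gives $\int e^{\lambda t}g_j\le C$, and we also have $\int e^{\lambda t}|\Delta|\le C$. The $\ell^1$ norm of our vector is at most $\sum X_j+2\sigma\sum|\xi_j|$, with sums over the window. Markov's inequality gives
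\[
|\mu|(\mathcal B^c)\le C^{r+1}e^{-\lambda R}=n^{-4+o(1)}.
\]
Summing over the $n$ steps completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:pert}}\label{sec:l3}

For $t\ge0$, let $p_l(t)=e^{-Nt}(Nt)^l/l!$ and define
\[
\chi(t)=\sum_{l=N}^{2N-1}p_l(t),\qquad
\phi(t)=\chi(t)\sin(2U\sqrt t),\qquad
\Delta=\phi-\hat\phi(0)\chi .
\]
Extend these functions by zero to $t<0$. Since $\int p_l=1/N$, the function $\chi$ is a probability density and $\int\Delta=0$.

We use the classical Laplace transform
\[
\Theta(z):=\int_0^\infty\sin(2U\sqrt t)\,e^{-zt}\,dt=\sqrt\pi\,Uz^{-3/2}e^{-U^2/z},\qquad\mathrm{Re}\,z>0 .
\]
It gives
\[
\hat\phi(u)=\sum_{l=N}^{2N-1}\frac{(-N)^l}{l!}\,\Theta^{(l)}(N-\ii u).
\]
Let $|u|\le N$. On the circle of radius $N/2$ around $N-\ii u$, we have $\mathrm{Re}\,z\ge N/2$ and $|z|\le2N$. Hence $\mathrm{Re}(1/z)\ge1/(8N)$ and $|\Theta(z)|\le2Un^{-8}$ there. Cauchy's estimates give $|\hat\phi(u)|\le2U4^Nn^{-8}$. As $N\le\log n$, it follows that $|\hat\Delta(u)|\le4U4^Nn^{-8}\le n^{-6}$ for large $n$.

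Let $\nu$ be a Poisson variable with mean $Nt$, so that $\chi(t)=\PP(N\le\nu<2N)$. Then $\chi\to1$ uniformly on $[5/4,7/4]$. Since $\hat\phi(0)\to0$, we get $\int_{5/4}^{7/4}|\Delta|\to1/\pi>1/4$.

It remains to bound the derivatives. From $p_l'=N(p_{l-1}-p_l)$ we obtain, for $N\ge2j$,
\[
|\chi^{(j)}(t)|\le(2N)^j\,\PP(N/2\le\nu\le2N).
\]
Let $N\ge4m$. Markov's inequality for the $m$th factorial moment bounds this probability by $(4t)^m$. Markov's inequality for $e^{-2m\nu/N}$ bounds it by $e^{4m-mt}$. The $j$th derivative of $\sin(2U\sqrt t)$ is at most $C_jU^j(1+t^{-j})$ in modulus. Since $N\le U$ and $m$ is arbitrary, Leibniz's rule gives the stated bounds. It also shows that the derivatives tend to zero at the origin. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:worst}}

\noindent\textbf{(i)} Let $e$ be heavy. The function $\hat q_{0,e}$ is analytic and bounded by $1$ in the upper half-plane, and continuous up to the real line. The Poisson--Jensen inequality \cite[Chapter II, Section 4]{G81} states that
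\[
\log|\hat q_{0,e}(\ii V)|\le\frac1\pi\int_\R\frac V{V^2+u^2}\,\log|\hat q_{0,e}(u)|\,du .
\]
The probability density $q_{0,e}/P_0(e)$ has mean at most $C$. By Jensen's inequality, $\hat q_{0,e}(\ii V)=\int e^{-Vt}q_{0,e}\ge ae^{-CV}$. The logarithm under the integral is nonpositive, and the Poisson kernel is at least $1/(2\pi V)$ on $[0,V]$. Therefore
\begin{equation}\label{eq:PW}
\frac1V\int_0^V\Omega(u)\,du\le C_2V\qquad(V\ge1),
\end{equation}
uniformly over $q_0\in\Q$. Apply Proposition \ref{prop:up} with $D=C_2V$ and $V=C_2^{-1/3}(c_0\log n)^{2/3}$.

\medskip
\noindent\textbf{(ii)} Let $p=\lceil\beta\rceil$, and let $g$ be the probability density proportional to $t^{4p^2}e^{-5\lambda t}$ on $[0,\infty)$. Let $\Gamma_N$ be the gamma density with shape and rate both equal to $N$. Put
\[
f=g*\Gamma_N,\qquad q_{0,e}=f/|E|\quad(e\in E^2).
\]
Assumption \textbf{A1} is clear. We check \textbf{A2} and \textbf{B1}, uniformly for large $N$.

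For $j\le p$ we have $|g^{(j)}|\le Cg^{1-1/(4p)}$. By Jensen's inequality the same bound holds for $f$. Also $f(t)\le Ce^{-4\lambda t}$ for $N\ge8\lambda$. For $1\le j\le p$, the $j$th derivative of $\sqrt f$ is a linear combination of terms $f^{1/2-l}f^{(j_1)}\cdots f^{(j_l)}$ with $l\le p$. Hence
\[
|(\sqrt f)^{(j)}|\le Cf^{1/4}\le Ce^{-\lambda t}\qquad(0\le j\le p).
\]
So \textbf{A2} holds with a constant $L_*$ that depends only on $\beta$ and $\lambda$. Since $\int_0^2\Gamma_N\ge1/2$, we have $f(t)\ge ce^{-5\lambda t}$ for $t\ge3$. Thus \textbf{B1} holds when $L>L_*$.

For $|u|\ge N/2$,
\[
|\hat f(u)|\le(1+u^2/N^2)^{-N/2}\le e^{-N/10}.
\]
Proposition \ref{prop:low} applies with $D=N/10$ and $N=\lceil C(\log n)^{2/3}\rceil$, for $C$ large. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:local}}

Let $V_n$ solve $V_n\sqrt{\omega(V_n)}=\log n$. In the first case $V_n\asymp\log n/\sqrt{\log\log n}$, and in the second $V_n=(\log n)^{2/(2+\alpha)}$. In both, the rate \eqref{eq:local} has the order of $(V_n\log n)^{-\beta/2}$.

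The function $\Omega$ is locally integrable by \eqref{eq:PW}, and $\Omega\le C\omega$ near infinity by \textbf{B2}. So \eqref{eq:VD} holds for large $n$ with $D=C\omega(V_n)$ and $V=cV_n$, if $c$ is small. This gives the tests.

By \textbf{B2}, we also have $|\hat q_{0,e}(u)|\le P_0(e)e^{-c\omega(V_n)}$ for $|u|\ge V_n$ and large $n$. So Proposition \ref{prop:low} applies with $D=c\,\omega(V_n)$ and $N=\lceil CV_n\rceil$, if $C$ is large. The two errors of any test of $q_0$ against the resulting $q_1$ sum to at least $1-1/n$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:iso}}

For the upper bound, use the test of Section \ref{sec:proofup} with $r=1$ and $V=\sigma^{-1}\sqrt{(\gamma/6)\log n}$. All words have length one, so the test uses isolated sojourns. Here $m_q(\w)=e^{-\sigma^2u^2}\hat q_e(u)$. Hence \eqref{eq:close} implies \eqref{eq:lowfreq} directly, and the rest of that proof is unchanged.

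For the lower bound, define $q_1$ as in Step 1 of Section \ref{sec:prooflow}, with $N=\lceil2\sigma^{-1}\sqrt{\log n}\rceil$. Then $d(q_0,q_1)\ge c(\log n)^{-3\beta/4}$. Given $I$ and the states, the variables $(Z_i)_{i\in I}$ are independent. The two laws of each of them differ by $\theta\mu$, where $\hat\mu(u)=\hat\Delta(u)e^{-\sigma^2u^2}$. We have $\|\hat\mu\|_2^2\le2Nn^{-12}+Cn^{-8}$. The argument of Step 4, in dimension one, gives $\|\mu\|_1\le n^{-4+o(1)}$. The total variation distance between the two laws of the retained data therefore tends to zero. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:post}}\label{sec:lastproof}

\noindent\textbf{(i)} Let $\ell_q$ be the likelihood ratio of $\PP_q^{(n)}$ to $\PP_0^{(n)}$. Let $\bar\ell$ be its average under the prior conditioned on the set in \textbf{B3}. By Jensen's inequality and the data processing inequality, $\E_0\log(1/\bar\ell)\le n^{1-\delta}$. Since $\E_0(\log\bar\ell)_+\le\E_0\bar\ell\le1$, Markov's inequality gives
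\[
\PP_0^{(n)}\bigl(\bar\ell\le e^{-n^{1-\delta/2}}\bigr)\le2n^{-\delta/2}.
\]
Outside this event, \textbf{B3} yields $\int\ell_q\,d\Pi_n(q)\ge e^{-2n^{1-\delta/2}}$.

Take the test $\psi$ of Theorem \ref{thm:worst}(i), or that of Theorem \ref{thm:local} under \textbf{B2}, with $\gamma=\delta/4$. We have $\E_0[(1-\psi)\ell_q]\le\E_q(1-\psi)$. Bayes' formula and Fubini's theorem now give
\[
\E_0\,\Pi_n\bigl(d(q,q_0)\ge M\epsilon_n\mid\G_n\bigr)
\le2n^{-\delta/2}+\bigl(1+e^{2n^{1-\delta/2}}\bigr)e^{-n^{1-\delta/4}}\longrightarrow0 .
\]

\noindent\textbf{(ii)} Take the pair of Theorem \ref{thm:worst}(ii). The open balls of radius $d(q_0,q_1)/2$ around its two members are disjoint. The expected posterior masses outside these balls, under $q_0$ and $q_1$ respectively, therefore sum to at least $1-1/n$.

\medskip
\noindent\textbf{(iii)} The lower bound follows from the argument of (ii), with a point mass at $\tilde q$ in place of the posterior.

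For the upper bound, choose $\gamma>0$ with $2\gamma/\beta<1-\gamma$. Truncate the densities at $t=C\log n$ and use the entropy bound $C\varepsilon^{-1/\beta}$ for a H\"older ball on each unit interval. This shows that $\Q$ has an $n^{-\gamma}$-net $\mathcal N\subset\Q$ for $d$ with $\log|\mathcal N|\le Cn^{2\gamma/\beta}$. Perform the test of Theorem \ref{thm:worst}(i) at each point of $\mathcal N$. Let $\tilde q$ be the first accepted point, or an arbitrary point if none is accepted.

Under $q\in\Q$, outside an event of probability at most $(|\mathcal N|+1)e^{-n^{1-\gamma}}$, a nearest point to $q$ is accepted and all points at distance at least $M\epsilon_n$ are rejected. Since $d$ is bounded, $\sup_q\E_q\,d(\tilde q,q)\le C\epsilon_n$. \hfill$\Box$

\medskip
The same net gives the prior mentioned in Section \ref{sec:post}. For each $q\in\mathcal N$, add $n^{-\gamma}e^{-\lambda t}$ to every $\sqrt{q_e}$, and renormalize for each initial state. For large $n$, the resulting kernels satisfy \textbf{A1} and \textbf{A2} with $a/2$ and $2L$. Each $q_0\in\Q$ is within distance $Cn^{-\gamma}$ of one of them, say $q'$, and $q_{0,e}/q'_e\le Cn^{2\gamma}$. For two probability densities, the Kullback--Leibler divergence is at most a constant times the squared Hellinger distance multiplied by one plus the logarithm of the supremum of their ratio \cite[Section 8]{GGV00}. Hence $K_n(q_0,q')\le Cn^{1-2\gamma}\log n$. The uniform prior on these kernels thus satisfies \textbf{B3} with $\delta=\gamma$ at every $q_0\in\Q$. Part (i), applied to the larger class, shows that its posterior attains the rate $(\log n)^{-5\beta/6}$ uniformly over $\Q$.

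\end{document}
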